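# The Pass–Memory Trade-off for Maximizing a Monotone DR-Submodular Function on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nguyen, Pham, Le and Snášel approximate the maximum of a monotone DR-submodular function, with $n$ elements, budget $k$ and coordinate bound $B$, within $1-1/\mathrm e-\epsilon$ using $O(1/\epsilon)$ passes and $O(\frac n\epsilon\log B)$ queries. We reduce both bounds. For every $\gamma\in(0,1)$, our randomized algorithm holds $O(k+k(n/k)^\gamma)$ elements, makes $O(n/\epsilon)$ queries, and reaches the same ratio in $O(\min\{1/\epsilon,\,1/\sqrt{\gamma\epsilon}\})$ passes over an adversarially ordered stream. We prove that this number of passes is optimal in both $\gamma$ and $\epsilon$ among algorithms that make polynomially many queries on the elements they hold. Randomness is necessary: in the same model, deterministic algorithms need $\Omega(1/\epsilon)$ passes with any sublinear memory. To our knowledge, these pass bounds are new even for set functions.

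**Keywords:** DR-submodular function; integer lattice; streaming algorithm; pass complexity; lower bound

## 1. Introduction

Many allocation tasks ask how many copies of each item to buy when further copies bring smaller benefits. They are modelled by monotone functions $f:\mathbb Z_+^E\to\mathbb R_+$ that are *diminishing return submodular* (DR-submodular). Under a cardinality constraint, the best ratio attainable with polynomially many queries is $1-1/\mathrm e$, already for set functions [1,2]. When the ground set is too large to store, the question is how often it must be read to come within $\epsilon$ of this ratio.

On the integer lattice, the algorithm StrDRS2 of Nguyen et al. [3, Theorem 4] uses $O(1/\epsilon)$ passes and $O(\frac n\epsilon\log B)$ queries. The best known pass bound for set functions is also $O(1/\epsilon)$ [4,5,6]. Recently, Hajiaghayi, Mittal and Monemizadeh [6] showed that $p$ passes with memory subquadratic in $k$ can leave an error of $\Omega(1/p)$. Their instances have $n=k^{O(p)}$ elements, so the memory may be a vanishing power of $n$ as $p$ grows. This leaves open the case in which the memory is a fixed power of $n$. It also leaves open the case of $O(k)$ memory with $1/\epsilon$ larger than $\log n$.

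**Our contribution.** We show that fewer passes suffice in both cases, and we determine the trade-off.

- **An algorithm with fewer passes and queries (Theorem 1).** For every integer $L\ge1$, the algorithm CacheDRS always returns a $(1-1/\mathrm e-\epsilon)$-approximation after $O(\min\{1/\epsilon,\sqrt{L/\epsilon}\})$ passes. It holds $O(k+k(n/k)^{1/(L+1)})$ elements and makes $O(n/\epsilon)$ queries, both in expectation and with probability at least $1-2\mathrm e^{-k}$. The query bound depends on neither $B$ nor $k$.
- **A matching lower bound (Theorem 2).** For $L\le p$, a randomized $p$-pass algorithm holding $o(k(n/k)^{1/L})$ elements has error $\Omega(L/p^2)$. In particular, every sublinear memory requires $\Omega(1/\sqrt\epsilon)$ passes.
- **A separation (Theorem 3).** A deterministic $p$-pass algorithm holding $o(n)$ elements has error $\Omega(1/p)$.

The lower bounds concern algorithms that query only elements they hold and make a number of queries subexponential in $k$. Table 1 compares the upper bounds.

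**Table 1.** Algorithms with ratio $1-1/\mathrm e-\epsilon$, for $n\ge 2k$.

| Reference | Passes | Elements held | Queries |
|---|---|---|---|
| Soma and Yoshida [7] | $O(\frac1\epsilon\log\frac k\epsilon)$ | $O(k)$ | $O(\frac n\epsilon\log B\log\frac k\epsilon)$ |
| StrDRS2 [3] | $O(1/\epsilon)$ | not stated | $O(\frac n\epsilon\log B)$ |
| Hajiaghayi et al. [6], set functions | $O(1/\epsilon)$ | $O(k)$ | polynomial |
| Theorem 1, deterministic | $O(1/\epsilon)$ | $O(k)$ | $O(n/\epsilon)$ |
| Theorem 1, $L=\lceil\log_2(n/k)\rceil$ | $O(\min\{1/\epsilon,\sqrt{\log(n/k)/\epsilon}\})$ | $O(k)$ | $O(n/\epsilon)$ |
| Theorem 1, fixed $L$ | $O(1/\sqrt\epsilon)$ | $O(k(n/k)^{1/(L+1)})$ | $O(n/\epsilon)$ |

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the notation and the model. Section 4 presents and analyses the algorithms. Section 5 proves the lower bounds, and Section 6 lists open questions.

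## 2. Related Work

Nemhauser et al. [1] analysed the greedy algorithm, and Badanidiyuru and Vondrák [8] accelerated it with decreasing thresholds. Soma and Yoshida [7] carried this method to the lattice. Ene and Nguyen [9] reduced lattice problems to set problems by bundling copies, a device that we use when $k$ is very large. Kuhnle [10] and Li et al. [11] obtained linear query bounds for set functions by first estimating the optimum within a constant factor. StrDRS2 [3] has the same two-stage form, and so does our algorithm.

In one pass, the ratio $1/2$ is optimal unless the memory is nearly linear in $n$ [12]. Norouzi-Fard et al. [4] and Huang and Kakimura [5] gave algorithms with $O(1/\epsilon)$ passes, and Hajiaghayi et al. [6] extended this bound to matroids. In the MapReduce model, Kumar et al. [13] ran greedy on a sample and used the result to filter the input. Barbosa et al. [14] grew a pool of useful elements over $O(1/\epsilon)$ rounds, and Liu and Vondrák [15] asked whether that many rounds are needed.

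Our cache combines such sampling with Clarkson's idea of raising the sampling probability of violated constraints [16]. As in the streaming algorithms of Chan and Chen [17], the probabilities are recomputed from stored earlier solutions. The new point is that the threshold passes bound the size of each violation while reweighting bounds the number of violations, and the two savings multiply.

Our lower bounds build on the layered instances of Balkanski and Singer [18] and on the symmetry gap [19]. They are closest to two constructions. Li, Liu and Vondrák [20] penalize imbalance along a chain of layers to bound the number of adaptive rounds. Hajiaghayi et al. [6] use a tree in which moving against the stream order costs a pass. We place a chain at each node of a tree and hide its unexplored part by a flow of small capacity. The bound in [6] counts bits of memory, whereas ours count held elements, as in [21].

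## 3. Preliminaries

### 3.1. Notation

The ground set $E$ has $n$ elements, and $[m]=\{1,\dots,m\}$. We write $\chi_e$ for the unit vector of $e\in E$, and $\vee,\wedge$ for the coordinate-wise maximum and minimum. Further, $f(\mathbf y|\mathbf x)=f(\mathbf x+\mathbf y)-f(\mathbf x)$ and $a^+=\max\{a,0\}$. Euler's number is $\mathrm e$.

### 3.2. Definition

**Definition 1.** A function $f:\mathbb Z_+^E\to\mathbb R_+$ is *monotone DR-submodular* if $f(\chi_e|\mathbf x)\ge f(\chi_e|\mathbf y)\ge0$ for all $e$ and all $\mathbf x\le\mathbf y$.

**Definition 2 (MDRSCa [3]).** Given such an $f$, a vector $\mathbf B$ and an integer $k\ge1$, maximize $f(\mathbf x)$ subject to $\mathbf 0\le\mathbf x\le\mathbf B$ and $\|\mathbf x\|_1\le k$.

Let $B=\|\mathbf B\|_\infty$, let $\mathbf o$ be an optimal solution, and put $\mathrm{OPT}=f(\mathbf o)$. We may assume $f(\mathbf 0)=0$ and $B\le k$. We use the standard facts that $f(\cdot|\mathbf x)$ is subadditive and concave along each coordinate. In particular,
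$$\mathrm{OPT}\le f(\mathbf x)+\sum_e(\mathbf o(e)-\mathbf x(e))^+f(\chi_e|\mathbf x).\tag{1}$$
Also, for $\mathbf y\neq\mathbf 0$ and every integer $0\le s\le\|\mathbf y\|_1$,
$$\text{some }\mathbf y'\le\mathbf y\text{ has }\|\mathbf y'\|_1=s\text{ and }f(\mathbf y')\ge \frac{s}{\|\mathbf y\|_1}f(\mathbf y).\tag{2}$$

**Definition 3 (Streaming model).** In every pass, the pairs $(e,\mathbf B(e))$ arrive in the same arbitrary order. The algorithm knows $n$ and $k$. It *holds* the arriving element and any earlier elements that it has kept. Its queries and its output must be supported on held elements.

The lower bounds place no limit on other stored information. Our algorithms store $O(k+1/\epsilon)$ numbers besides the held elements.

## 4. Proposed Algorithm

### 4.1. Estimating the Optimal Value

**Algorithm description.** A binary search for the number of copies of each element would cost a factor depending on $B$. Algorithm 1 instead carries one step size $u$ from each element to the next. Let $K$ be the least power of two with $K\ge k$.

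**Algorithm 1: Estimate**

1. Set $\Gamma\leftarrow0$, $\mathbf y\leftarrow\mathbf 0$, $u\leftarrow K$.
2. For each arriving $e$:
   - While $f((\mathbf y+u\chi_e)\wedge\mathbf B)-f(\mathbf y)>u\Gamma/k$, set $\mathbf y\leftarrow(\mathbf y+u\chi_e)\wedge\mathbf B$ and $u\leftarrow2u$.
   - Set $u\leftarrow\max\{1,u/2\}$.
   - If $f(\mathbf y)\ge2\Gamma$, *reset*: $\Gamma\leftarrow f(\mathbf y)$ and $\mathbf y\leftarrow\mathbf 0$.
3. Return $\Gamma$.

**Theoretical analysis.**

**Lemma 1.** *Algorithm 1 makes one pass and at most $2n$ queries, holds $O(k)$ elements, and returns $\Gamma$ with $\Gamma/3\le\mathrm{OPT}\le21\Gamma$.*

**Proof.** A successful test with $u=K$ makes $\mathbf y(e)=\mathbf B(e)$, so the next test fails. Hence $u\le K$ after every element. Each success raises $\log_2u$ by one, and each of the $n$ failures lowers it by at most one. So there are at most $n$ successes.

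When an element arrives, either $\mathbf y=\mathbf 0$ or $\|\mathbf y\|_1\Gamma/k\le f(\mathbf y)<2\Gamma$. Thus $\|\mathbf y\|_1\le3k$ at all times, and (2) gives $\Gamma\le3\,\mathrm{OPT}$.

The resets divide the stream into phases $E_1,\dots,E_s$, the last of which may be empty. Let $\Gamma_i$ be the estimate used in phase $i$, and let $\mathbf y_i$ be the vector built in it. We have $\Gamma_{i+1}=f(\mathbf y_i)\ge2\Gamma_i$ for $i<s$, while $\Gamma_s=\Gamma$ and $f(\mathbf y_s)\le2\Gamma$. Therefore $\sum_i\Gamma_i\le2\Gamma$ and $\sum_if(\mathbf y_i)\le4\Gamma$.

Let $u_e$ be the step size in the failed test of $e\in E_i$. Diminishing returns give
$$f(\mathbf y_i\vee\mathbf o(e)\chi_e)-f(\mathbf y_i)\le\lceil\mathbf o(e)/u_e\rceil\, u_e\Gamma_i/k\le(\mathbf o(e)+u_e-1)\Gamma_i/k .$$
The number $u_e-1$ is at most twice the decrease of $u$ after this test. The total decrease in phase $i$ is at most $K\le2k$ plus the total increase. The total increase, multiplied by $\Gamma_i/k$, is at most $f(\mathbf y_i)$. Hence $\sum_{e\in E_i}(u_e-1)\Gamma_i/k\le4\Gamma_i+2f(\mathbf y_i)$. Splitting $\mathbf o$ by phases and using subadditivity,
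$$\mathrm{OPT}\le\sum_if(\mathbf y_i)+\Gamma+\sum_i\big(4\Gamma_i+2f(\mathbf y_i)\big)\le21\Gamma.\qquad\square$$

### 4.2. Streaming Algorithm with a Cache: CacheDRS

**Algorithm description.** We run threshold greedy on a fine sequence of thresholds, but we apply most thresholds only to a random cache. After each block of thresholds, one pass finds the elements that were missed. Each of them gets a larger chance of entering the cache.

The parameters are integers $L\ge1$ and $p\ge6$. Put
$$r=\max\{1,(n/k)^{1/(L+1)}\},\qquad q_\ell=\min\{1,r^{\ell+1}k/n\},$$
$$b=\lceil p/L\rceil,\qquad\delta=\frac6{pb},\qquad\theta_t=\frac{21\Gamma}k\mathrm e^{-\delta t}.$$
Note that $q_L=1$. *Block* $j$ consists of the *levels* $t=(j-1)b+1,\dots,jb$.

An element $e$ is *$\theta$-heavy for $\mathbf x$* if $\mathbf x(e)<\mathbf B(e)$ and $f(\chi_e|\mathbf x)\ge\theta$. The procedure $\mathrm{Fill}(e,\theta)$ adds copies of $e$ to $\mathbf x$, one at a time, while $e$ is $\theta$-heavy. As soon as $\|\mathbf x\|_1=k$, the whole algorithm stops and returns $\mathbf x$.

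An element is *missed at level $t$* if it is $\theta_t$-heavy for the vector $\mathbf x_t$ recorded below. It is *missed in a block* if it is missed at some level of that block.

**Algorithm 2: CacheDRS**

1. Compute $\Gamma$ by Algorithm 1 and set $\mathbf x\leftarrow\mathbf 0$. If $\Gamma=0$, return $\mathbf x$.
2. *Pass $0$.* For each arriving $e$, cache $e$ with probability $q_0$ and run $\mathrm{Fill}(e,\theta_0)$.
3. For $j=1,\dots,p$:
   - For each level $t$ of block $j$ in increasing order, run $\mathrm{Fill}(e,\theta_t)$ on the cached elements in stream order, and then record $\mathbf x_t\leftarrow\mathbf x$.
   - *Pass $j$.* For each arriving $e$:
     - If $e$ is missed in block $j$, compute the number $\ell$ of blocks among $1,\dots,j$ in which it is missed, and cache it with probability $q_\ell$.
     - In either case, run $\mathrm{Fill}(e,\theta_{jb})$.
4. Return $\mathbf x$.

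Nothing is removed from the cache. Each $\mathbf x_t$ is a prefix of the list of added copies, so the algorithm holds only the cache, the support of $\mathbf x$ and the arriving element.

**Theoretical analysis.** Lemmas 2 and 3 hold for every outcome of the coins, and Lemma 4 bounds the cache. Put $\rho=\mathrm e^{6/p}-1\le10.31/p$. By convexity, $\mathrm e^\delta-1\le\rho/b$. For a recorded level $t$, let $\nu_t=\frac1k\sum\mathbf o(e)$, where the sum is over the elements missed at level $t$.

**Lemma 2.** *Every recorded level satisfies $\mathrm{OPT}\le f(\mathbf x_t)+k\theta_t(1+\rho\nu_t)$. Moreover, $\sum_t\nu_t\le b\min\{L,p\}$.*

**Proof.** Let $t$ lie in block $j$, and suppose $\mathbf x_t(e)<\mathbf B(e)$. Pass $j-1$ was completed, so $f(\chi_e|\mathbf x_t)<\theta_{(j-1)b}\le(1+\rho)\theta_t$. If $e$ is not missed at level $t$, this gain is below $\theta_t$. Now apply (1).

A cached element is not missed at any later level. Since $q_L=1$, each element is missed in at most $\min\{L,p\}$ blocks, counting a possibly unfinished last block. Each block has $b$ levels, and $\|\mathbf o\|_1\le k$. $\square$

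**Lemma 3.** *The output satisfies*
$$f(\mathbf x)\ge\Big(1-\mathrm e^{\delta-1}-\frac{\rho^2}b\sum_t\nu_t\Big)\mathrm{OPT}\ge\Big(1-\frac1{\mathrm e}-\frac{111\min\{L,p\}}{p^2}\Big)\mathrm{OPT}.\tag{3}$$

**Proof.** The second inequality follows from Lemma 2, from $\mathrm e^\delta-1\le\rho/b$, and from $b\ge p/\min\{L,p\}$. For the first, scale $f$ so that $\mathrm{OPT}=1$ and put $z_t=k\theta_t$. Lemma 1 gives $1\le z_0\le63$.

*Case 1: $\|\mathbf x\|_1<k$.* No element is $\theta_{pb}$-heavy after pass $p$. By (1), $f(\mathbf x)\ge1-63\mathrm e^{-6}>1-1/\mathrm e$.

*Case 2: $\|\mathbf x\|_1=k$.* Let the recorded levels be $1,\dots,T-1$, and put $\mathbf x_0=\mathbf 0$ and $\mathbf x_T=\mathbf x$. Each copy added between $\mathbf x_{t-1}$ and $\mathbf x_t$ gains at least $\theta_t$. Counting copies and summing by parts,
$$1\le\sum_{t=1}^T\frac{f(\mathbf x_t)-f(\mathbf x_{t-1})}{z_t}=\frac{f(\mathbf x)}{z_T}-\sum_{t=1}^{T-1}f(\mathbf x_t)\Big(\frac1{z_{t+1}}-\frac1{z_t}\Big).\tag{4}$$
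In particular $f(\mathbf x)\ge z_T$, so $z_T\le1$. Lemma 2 gives $f(\mathbf x_t)\ge(1-z_t)^+-\rho z_t\nu_t$. Since $z_0\ge1$, and $z_t\le\mathrm e^\delta z$ for $z\in[z_{t+1},z_t]$,
$$\sum_{t=1}^{T-1}(1-z_t)^+\Big(\frac1{z_{t+1}}-\frac1{z_t}\Big)\ge\int_{z_T}^1\frac{1-\mathrm e^\delta z}{z^2}\,dz=\frac1{z_T}-1-\mathrm e^\delta\ln\frac1{z_T}.$$
Also, $z_t(1/z_{t+1}-1/z_t)=\mathrm e^\delta-1\le\rho/b$. Substituting in (4),
$$f(\mathbf x)\ge1-\mathrm e^\delta z_T\ln\frac1{z_T}-z_T\frac{\rho^2}b\sum_t\nu_t .$$
The claim follows because $z\ln(1/z)\le1/\mathrm e$. $\square$

**Lemma 4.** *For every $s\ge1$, with probability at least $1-2\mathrm e^{-sk}$, the cache has at most $11srk$ elements and passes $1,\dots,p$ toss at most $4sn$ coins.*

**Proof.** Draw independent coins $X_{e,\ell}\sim\mathrm{Bernoulli}(q_\ell)$ in advance. During a block, let $\ell(e)$ be the number of earlier blocks in which $e$ was missed. Then $e$ is cached exactly when $X_{e,\ell(e)}=1$.

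The same vectors $\mathbf x_t$ can therefore be generated as follows. At level $t$, go through all of $E$ in stream order. If $e$ is $\theta_t$-heavy at its turn, *inspect* $X_{e,\ell(e)}$, and run Fill if this coin is $1$. The effect of a pass on $\mathbf x$ and on the counters $\ell(e)$ requires no coins. Thus the next coin to be inspected is determined by the coins inspected so far.

Let $\Lambda$ be the sum of the means of the distinct inspected coins. At most $k$ of these coins equal $1$, because they belong to distinct elements in the support of the output. A coin $X$ of mean $q$ satisfies $\mathbb E\exp(q/2-X)\le1$. The product of these factors over the inspected coins is a supermartingale, so $\mathbb E\exp(\Lambda/2)\le\mathrm e^k$. Hence $\Pr[\Lambda>4sk]\le\mathrm e^{-sk}$.

An element missed at level $t$ was also heavy at its turn in that level. So Algorithm 2 tosses $X_{e,\ell+1}$ only if $X_{e,\ell}$ was inspected. Suppose $\Lambda\le4sk$. If $q_0=1$, nothing is ever missed. Otherwise every coin has mean at least $k/n$, and passes $1,\dots,p$ toss at most $4sn$ coins. Since $q_{\ell+1}\le rq_\ell$, the means of all tossed coins have sum $\Lambda'\le rk+r\Lambda\le5srk$.

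Finally, consider the coins in the order in which Algorithm 2 tosses them. Since $\mathbb E\exp(X-2q)\le1$, the same supermartingale argument shows that the cache size exceeds $2\Lambda'+sk$ with probability at most $\mathrm e^{-sk}$. A union bound finishes the proof. $\square$

**Theorem 1.** *Let $\epsilon\in(0,1)$, let $L\ge1$ be an integer, and put $r=\max\{1,(n/k)^{1/(L+1)}\}$. There is an algorithm for MDRSCa that always returns a $(1-1/\mathrm e-\epsilon)$-approximation in*
$$O\big(\min\{1/\epsilon,\sqrt{L/\epsilon}\}\big)$$
*passes. It holds $O(rk)$ elements and makes $O(n/\epsilon)$ queries, both in expectation and with probability at least $1-2\mathrm e^{-k}$. A deterministic version uses $O(1/\epsilon)$ passes, $O(k)$ elements and $O(n/\epsilon)$ queries. All implied constants are absolute.*

**Proof.** Take $p=\lceil\min\{111/\epsilon,\sqrt{111L/\epsilon}\}\rceil$. Algorithm 2 makes at most $p+2$ passes, and Lemma 3 gives the ratio. There are $pb\le p+p^2/L=O(1/\epsilon)$ levels.

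Each heaviness test costs one query. The calls to Fill make at most $k$ successful tests and $O(npb)$ unsuccessful ones. Detecting missed elements takes at most $npb$ tests. Computing $\ell$ takes at most $pb$ tests for each coin tossed in passes $1,\dots,p$. Lemma 4 now gives the memory bound and a query bound of $O(n/\epsilon+k)$.

For the deterministic version, keep the cache empty and take $L=p$. Lemmas 2 and 3 remain valid, because there are only $p$ blocks.

It remains to remove the term $k$ when $k>n/\epsilon$. Put $u=\lfloor\epsilon k/n\rfloor$ and $k'=\lfloor k/u\rfloor$, so that $n/\epsilon-1\le k'\le2n/\epsilon$. The function $f'(\mathbf y)=f((u\mathbf y)\wedge\mathbf B)$ is monotone DR-submodular. The vector $\lceil\mathbf o/u\rceil$ has size at most $k'+n$ and $f'$-value at least OPT. By (2), the optimum of $f'$ with budget $k'$ and bounds $\lceil\mathbf B/u\rceil$ is at least $\frac{k'}{k'+n}\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. Store all $n<k$ elements, run the deterministic version on this instance to get $\mathbf y$, and return $(u\mathbf y)\wedge\mathbf B$. Replacing $\epsilon$ by $\epsilon/2$ throughout completes the proof. $\square$

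If a guarantee in expectation is enough, the number of queries falls further.

**Corollary 1.** *For $k\le n$, the same bounds on passes and memory allow an expected ratio of $1-1/\mathrm e-\epsilon$ with $O(n\min\{1/\epsilon,\sqrt{L/\epsilon}\}+rk/\epsilon)$ expected queries.*

**Proof.** Choose one level of each block uniformly and independently. Call an element missed in a block only if it is missed at the chosen level. Lemma 4 and the first inequality of (3) are unchanged.

Put $\nu_t=0$ for unrecorded levels. The sum of $\nu_t$ over the chosen levels is at most $\min\{L,p\}$. The choice in a block is independent of that block's values $\nu_t$, so $\mathbb E\sum_t\nu_t\le b\min\{L,p\}$. This gives the ratio. The passes now cost $O(np+k)$ expected queries, and the work on the cache costs $O(rk\cdot pb)$. $\square$

## 5. Lower Bounds

Fix integers $1\le L\le p$, and put $m=\lceil2p/L\rceil+1$, so that $3\le m\le4p/L$. Define
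$$N=(2m)^L,\quad\alpha=\frac1{72Lm^2},\quad\kappa=\frac\alpha{400},\quad\eta=\frac\kappa{4mL},\quad\xi=\frac\eta{3N^3},\quad\zeta=\frac{\xi\kappa}2 .$$
These numbers depend only on $p$ and $L$. Throughout, $C=C(p,L)$ is sufficiently large, $k\ge C$, and the algorithm holds at most $M\ge k$ elements. We construct set functions. They become instances of MDRSCa with $B=1$ by evaluating each vector on its support.

The idea is easiest to see for $L=1$. Consider the sets
$$P_j=\{2j-1,2j\}\quad(j\le m),\qquad Q_j=\{2j,2j+1\}\quad(j<m),\qquad Q_m=\{2m\}.$$
Rare elements put load on some $P_j$, and common elements put load on some $Q_j$. The ratio $1-1/\mathrm e$ requires an even load on $[2m]$. No $Q_j$ contains $1$, so an even load needs rare elements of every type. However, type $j+1$ can be recognized only by an algorithm that holds many elements of type $j$, and the types arrive in reverse order.

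### 5.1. A Function That Hides Small Imbalances

Let $\Omega=[2m]^L$, and write $\langle w\rangle$ for the average of a function $w$ on $\Omega$. Number the points of $\Omega$ as $1,\dots,N$ in lexicographic order. Suppose points $i$ and $i+1$ first differ in coordinate $\ell$, with values $a$ and $a+1$. Then the link between them has capacity $c_i=\eta(2m(\ell-1)+a)$. With $g(s)=1-\mathrm e^{-s}$, define for $w\in\mathbb R_+^\Omega$
$$\Phi(w)=\max\Big\{\frac1N\sum_{i=1}^Ng(w_i+z_{i-1}-z_i)\;:\;z_0=z_N=0,\ |z_i|\le c_i\text{ for }0<i<N\Big\}.$$
Every feasible flow $z$ satisfies $|z_{i-1}-z_i|\le\kappa$.

A *cell* is a singleton or a set $\{\beta\}\times\{a,\dots,2m\}\times[2m]^{L-\ell}$ with $\beta\in[2m]^{\ell-1}$. A cell is an interval of the order. The capacity of each link inside it exceeds the capacities of its boundary links by at least $\eta$. Given a partition of $\Omega$ into cells, $\bar w$ denotes $w$ averaged within each cell.

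**Lemma 5.**

1. *$\Phi(0)=0$, $\Phi$ is nondecreasing, and $\Phi(w+a)-\Phi(w)$ is nonincreasing in $w$ for every vector $a\ge0$.*
2. *$\langle g(w)\rangle\le\Phi(w)\le\langle g(w)\rangle+\kappa$.*
3. *For $R\subseteq\Omega$ and $s\ge0$, the gain $\Phi(w+s1_R)-\Phi(w)$ lies between $\mathrm e^{-\kappa}$ and $\mathrm e^\kappa$ times $(1-\mathrm e^{-s})\langle1_R\,\mathrm e^{-w}\rangle$.*
4. *For each partition $\mathcal P$ into cells there is a function $\Phi_{\mathcal P}$ such that $\Phi(w)=\Phi_{\mathcal P}(\bar w)$ whenever $\|w-\bar w\|_\infty\le\eta/N$.*

**Proof.** (1) Monotonicity is clear, and Jensen's inequality gives $\Phi(0)=0$. We have
$$g(s)=\min_{y>0}\,(ys+1-y+y\ln y).\tag{5}$$
After substituting (5), the objective is affine in $z$ on a compact box and convex in $y$. The minimax theorem gives
$$N\Phi(w)=\inf_{y>0}\Big\{\sum_i(y_iw_i+1-y_i+y_i\ln y_i)+\sum_{i<N}c_i|y_{i+1}-y_i|\Big\}.$$
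Thus $\Phi$ is concave. Given $y$ for $w$ and $y'$ for $w'$, use $y\wedge y'$ for $w\vee w'$ and $y\vee y'$ for $w\wedge w'$. The sum of the bilinear terms does not increase, by rearrangement. The sum of the absolute values does not increase either, and the other terms are unchanged. Hence $\Phi(w\vee w')+\Phi(w\wedge w')\le\Phi(w)+\Phi(w')$. Together with concavity, this gives diminishing returns along each coordinate. Telescoping extends it to every $a\ge0$.

(2) Use the zero flow for the lower bound. For the upper bound, use $g(s+\kappa)\le g(s)+\kappa$ for $s\ge0$.

(3) For each fixed feasible flow, the change of the objective lies in the stated range. So does the change of the maximum.

(4) Let $\Phi_{\mathcal P}$ be the same maximum with the capacities inside cells removed. By Jensen's inequality, an optimal flow then equalizes the arguments of $g$ within each cell, so the value depends only on $\bar w$. In a cell $\{i+1,\dots,i+s\}$, the equalizing flow is
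$$z_{i+j}=\Big(1-\frac js\Big)z_i+\frac js z_{i+s}+\sum_{l=1}^j(w_{i+l}-\bar w_{i+l}).$$
Its absolute value is at most $\max\{|z_i|,|z_{i+s}|\}+\eta$. It therefore respects the removed capacities. $\square$

### 5.2. The Hard Instance

**The stream.** A *node* is a word over $[m]$ of length at most $L$, and a *leaf* is a word of length $L$. There are at most $N$ nodes. Split the stream into $m^L$ consecutive segments of nearly equal size, indexed by the leaves in *decreasing* lexicographic order. The segment of a node is the union of the segments of the leaves that extend it.

**The classes.** Let $\pi=\xi\kappa k/(4mM)$. Put $\lambda_j=2/(2m-1)$ for $j<m$ and $\lambda_m=1/(2m-1)$. Every element $e$ receives symbols $s_1(e),\dots,s_L(e)$. Each symbol is $*$ with probability $\pi$ and $j\in[m]$ with probability $(1-\pi)\lambda_j$. Every element is also *marked* with probability $\zeta$. All these choices are independent.

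Put $V_\emptyset=E$. For a node $u$ of length $\ell<L$, partition $V_u$ as follows:

- $V_{uj}$ consists of the elements of $V_u$ that lie in the segment of $uj$ and have $s_{\ell+1}=*$;
- for $j<m$, $D_{uj}$ consists of the elements of $V_u$ with $s_{\ell+1}=j$;
- $D_{um}$ is the rest of $V_u$.

The sets $D_v$, together with the sets $V_v$ of the leaves, partition $E$. For a leaf $v$, let $O_v$ be the set of marked elements of $V_v$, and put $O=\bigcup_vO_v$.

**The loads.** For $u$ of length $\ell$, let $P_u=P_{u_1}\times\dots\times P_{u_\ell}$. The *region* of $e\in D_{uj}$ is $P_u\times Q_j\times[2m]^{L-\ell-1}$. The region of $e\in V_v$, for a leaf $v$, is $P_v$. Let $a_e$ be the multiple of the indicator of this region that has $\langle a_e\rangle=1$. Thus $0\le a_e\le N$. The *load* of a set $S$ is $w(S)=\frac1k\sum_{e\in S}a_e$.

**The objective.** Put $h=k/m^L$ and $d=\lceil\xi k\rceil$. An element of $O_v$ has load $1/h$ on $P_v$. For integers $0\le c\le d$, let $Y(c)=c/h$. For $c>d$, let
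$$Y(c)=\frac dh+Z\ln\frac1\kappa,\qquad Z\sim\mathrm{Bernoulli}\big(\min\{1,\mathrm e^{-2\kappa}(c-d)/h\}\big).$$
With independent copies $Y_v$ for the leaves, define
$$F(S)=\mathbb E_Y\,\Phi\Big(w(S\setminus O)+\sum_vY_v(|S\cap O_v|)\,1_{P_v}\Big),\qquad f(S)=\min\Big\{1,\,F(S)+\frac{\kappa|S|}k\Big\}.$$
If $|S\cap O|\le d$, then $F(S)=\Phi(w(S))$. If $|S|\ge k/\kappa$, then $f(S)=1$.

**Lemma 6.** *For every choice of the classes and marks, $f$ is monotone and submodular, and $f(\emptyset)=0$. If $|O_v|\ge h$ for every leaf $v$, then $\mathrm{OPT}\ge1-4\kappa$.*

**Proof.** Couple the variables $Y_v(c)$ so that they are nondecreasing in $c$. The argument of $\Phi$ then grows with $S$. By Lemma 5(1), $F$ is monotone, and the gain of each element outside $O$ is nonincreasing in $S$.

For a leaf $v$, fix the contribution $W$ of everything outside $O_v$, and put $\psi(c)=\mathbb E\,\Phi(W+Y(c)1_{P_v})$. The increments of $\psi$ are nonincreasing in $W$, so it suffices to show that $\psi$ is concave. On $[0,d]$ this follows from Lemma 5(1). On $[d,\infty)$ it follows from the concavity of the Bernoulli parameter. At the junction, put $A=\langle1_{P_v}\mathrm e^{-W-d/h}\rangle$. Lemma 5(3) gives
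$$\psi(d)-\psi(d-1)\ge\mathrm e^{-\kappa}(\mathrm e^{1/h}-1)A\ge\frac{\mathrm e^{-2\kappa}}h\,\mathrm e^\kappa A\ge\psi(d+1)-\psi(d).$$
Hence $F$ is submodular. Adding $\kappa|S|/k$ and truncating at $1$ preserve monotonicity and submodularity.

Now take $\lfloor h\rfloor$ elements from every $O_v$. Since $(d+1)/h\le3\xi N\le\kappa$, each Bernoulli parameter is at least $1-3\kappa$. By Lemma 5(2), this set has value at least $(1-3\kappa)(1-\kappa)$. $\square$

### 5.3. What an Algorithm Can Collect

The root is *open* from the start. Every other node $v$ opens in pass $1+\sum_\ell(v_\ell-1)$, just before its segment begins. The *predecessor* of $uj$ is $u$ if $j=1$, and $u(j-1)$ otherwise. A node is *waiting* from the opening of its predecessor until its own opening. This schedule has two properties.

- **No element of the segment of a waiting node arrives.** The node $u1$ opens the first time its segment is reached after $u$ opens. For $j>1$, the node $u(j-1)$ opens just after the segment of $uj$ ends, and $uj$ opens when that segment next begins.
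- **At most half of the leaves open within $p$ passes.** Over all leaves, $\sum_\ell(v_\ell-1)$ is distributed symmetrically about $L(m-1)/2\ge p$.

Call a set $S$ *poor* if $|S|\le k$, $|S\cap O|\le d$, and at most $k/4$ of its elements lie in the sets $V_v$ of leaves that do not open within $p$ passes.

**Lemma 7.** *A $p$-pass algorithm that holds at most $M$ elements and makes at most $\mathrm e^{k/C}$ queries outputs a poor set with probability at least $1-\kappa/2$.*

**Proof.** Fix the algorithm's coins. At any time, the *record* consists of the sets $V_v$ for open or waiting $v$, and the sets $D_v$ for open $v\ne\emptyset$. We show that, with high probability, all answers can be computed from the record.

*Step 1: the record determines the cell averages.* Partition $\Omega$ into the following cells. For each open leaf $v$, take the singletons of $P_v$. For each waiting node $ui$ with $|u|=\ell$, and each $\beta\in P_u$, take the *head* and the *tail*
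$$\{\beta\}\times\{2i-1\}\times[2m]^{L-\ell-1},\qquad\{\beta\}\times\{2i,\dots,2m\}\times[2m]^{L-\ell-1}.$$
Call this partition $\mathcal P$.

For an element $e$, let $u$ be the deepest open node with $e\in V_u$, and let $\ell=|u|$. If $u$ is a leaf, or $e\in D_{uj}$ with $uj$ open, call $e$ *settled*. Its region is then known and is a union of cells, so $a_e=\bar a_e$. Otherwise $u$ has a waiting child $ui$, and there are two cases.

- If $e\in V_{ui}$, call $e$ *stray*. Then $a_e$ gives equal mass to all the heads and tails of $ui$.
- Otherwise call $e$ *pending*. It lies in some $D_{uj}$ with $j\ge i$ or some $V_{uj}$ with $j>i$. Then $a_e$ is supported on the tails of $ui$ and gives them equal mass.

In every case the record determines $\bar a_e$. Hence it determines $\bar w(S)$ for every $S$.

*Step 2: an ideal run.* Answer a query $S$ by $1$ if $|S|>k/\kappa$, and otherwise by $\min\{1,\Phi_{\mathcal P}(\bar w(S))+\kappa|S|/k\}$. Stop with empty output if the algorithm violates one of its limits. In this run, the held elements, the queries and the output are functions of the current record.

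The record is a conjunction of conditions on individual elements. Given the record, different elements therefore remain independent, and the marks keep their original law. The symbol $s_{\ell+1}(e)$ of a pending element is conditioned to lie in $\{i,\dots,m\}$ or in $\{i,\dots,m,*\}$. Call a pending element *starred* if this symbol is $*$. This has conditional probability at most $\pi/\lambda_m\le2m\pi$.

The sets $Q_i,\dots,Q_m$ partition $\{2i,\dots,2m\}$, and $\lambda_j$ is proportional to $|Q_j|$. So for a pending element,
$$\mathbb E[\,a_e\mid\text{the record, and }e\text{ is not starred}\,]=\bar a_e.\tag{6}$$

*Step 3: concentration.* We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\xi k/2$ exceeds $\xi k$ with probability at most $\mathrm e^{-\xi k/6}$.

When a node $v$ starts waiting, the held set is determined by the preceding record. Given that record, each held element belongs to $V_v$ independently with probability at most $2m\pi$. Indeed, for a first child the relevant symbol is still unconditioned, and for a later child the element must have been starred. Since $2m\pi M\le\xi k/2$, at most $\xi k$ held elements belong to $V_v$, except with probability $\mathrm e^{-\xi k/6}$. No further element of $V_v$ arrives while $v$ is waiting. Outside these exceptional events, at most $N\xi k$ stray elements are held at any time.

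Next, let $S$ be a query of size at most $k/\kappa$, or the output. Given the record, the following hold except with probability $2\mathrm e^{-\xi k/6}+2N\mathrm e^{-2\xi^2\kappa k}$:

- $S$ has at most $\xi k$ marked elements, since $\zeta k/\kappa=\xi k/2$;
- $S$ has at most $\xi k$ starred elements, since $2m\pi k/\kappa\le\xi k/2$;
- the sum of $a_e-\bar a_e$ over the other pending elements of $S$ has absolute value at most $N\xi k$ at every point of $\Omega$.

For the last item, condition on which elements are starred, and apply (6) and Hoeffding's inequality. The record changes at most $N$ times, and at most $\mathrm e^{k/C}+1$ sets are considered between changes. For large $C$, the total failure probability is therefore at most $\kappa/2$.

*Step 4: the ideal run is the real run.* Suppose that no failure occurs. Every set $S$ considered in Step 3 has $|S\cap O|\le d$ and
$$\|w(S)-\bar w(S)\|_\infty\le N^2\xi+N\xi+N\xi\le\eta/N.$$
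By Lemma 5(4), every ideal answer equals the true value, so the two runs coincide. Every element of $V_v$, for an unopened leaf $v$, is stray or starred. The output contains at most $(N+1)\xi k\le k/4$ such elements. $\square$

### 5.4. The Approximation Gap

**Lemma 8.** *Every poor set satisfies $f(S)\le1-1/\mathrm e-\alpha/22+2\kappa$.*

**Proof.** Define $\sigma$ on $[2m]$ by $\sigma(2j-1)=-\sigma(2j)=2m-2j+1$. Its average is $0$ on every $P_j$ and on $[2m]$, and it is $-1$ on every $Q_j$. Let $U$ be the union of the sets $P_v$ over the leaves that do not open, and put
$$\tau(\omega)=1_U(\omega)+\sum_{\ell=1}^L\sigma(\omega_\ell).$$
Then $\langle\tau\rangle\ge1/2$ and $|\alpha\tau|<1$. The coordinates of a uniform point are independent, so $\langle\tau^2\rangle\le2+8Lm^2\le9Lm^2$.

If $e$ lies in some $D_v$, its region has exactly one factor $Q_j$, so $\langle\tau a_e\rangle\le0$. If $e\in V_v$ for a leaf $v$, then $\langle\tau a_e\rangle$ is $0$ when $v$ opens and $1$ otherwise. Thus $w=w(S)$ satisfies $\langle w\rangle\le1$ and $\langle\tau w\rangle\le1/4$.

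Apply (5) with $y=(1+\alpha\tau)/\mathrm e$, and use $\ln(1+\alpha\tau)\le\alpha\tau$. This gives
$$\langle g(w)\rangle\le1+\frac{\langle w\rangle+\alpha\langle\tau w\rangle-2-\alpha\langle\tau\rangle+\alpha^2\langle\tau^2\rangle}{\mathrm e}\le1-\frac1{\mathrm e}-\frac{\alpha/4-9Lm^2\alpha^2}{\mathrm e}.$$
The last fraction equals $\alpha/(8\mathrm e)\ge\alpha/22$. Finally, $f(S)\le\Phi(w)+\kappa\le\langle g(w)\rangle+2\kappa$. $\square$

**Theorem 2.** *For all integers $1\le L\le p$ there is a constant $C$ with the following property. Let $M\ge k\ge C$ and $n\ge k(CM/k)^L$. For every randomized $p$-pass algorithm that holds at most $M$ elements and makes at most $\mathrm e^{k/C}$ queries, there is an instance with $B=1$ on which*
$$\mathbb E f(\mathbf x)\le\Big(1-\frac1{\mathrm e}-\frac{L}{50000\,p^2}\Big)\mathrm{OPT}.$$

**Proof.** Each $|O_v|$ is binomial with mean at least $n\pi^L\zeta/(2m^L)$, which is at least $2h$ for large $C$. By the Chernoff bound, all the $O_v$ have size at least $h$, except with probability $\kappa/2$. By Lemmas 6–8, with probability at least $1-\kappa$ the ratio $f(\mathbf x)/\mathrm{OPT}$ is at most $1-1/\mathrm e-\alpha/22+6\kappa$. Its expectation is therefore at most
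$$1-\frac1{\mathrm e}-\frac\alpha{22}+7\kappa\le1-\frac1{\mathrm e}-\frac\alpha{40}.$$
Since $m\le4p/L$, we have $\alpha/40\ge L/(46080p^2)$. Averaging over the instances gives a fixed instance with this bound. $\square$

Against a deterministic algorithm, the rare classes can be chosen to avoid the held elements. Their density then need not depend on $M$.

**Theorem 3.** *For every $p\ge1$ there is a constant $C$ with the following property. Let $M\ge k\ge C$ and $n\ge CM$. For every deterministic $p$-pass algorithm that holds at most $M$ elements and makes at most $\mathrm e^{k/C}$ queries, there is an instance with $B=1$ on which*
$$f(\mathbf x)\le\Big(1-\frac1{\mathrm e}-\frac1{50000\,p}\Big)\mathrm{OPT}.$$

**Proof.** Take $L=p$ and change $\pi$ to $\xi\kappa/(4m)$. Draw the symbols and marks, and define the classes during the ideal run with one modification. When $uj$ starts waiting, exclude from $V_{uj}$ all elements held at that moment. Those that would have entered $V_{uj}$ fall into $D_{um}$, which is still the rest of $V_u$. For nodes that never start waiting, exclude nothing. The ideal answers use only classes that are already defined. Since the algorithm is deterministic, each outcome of the symbols and marks yields one fixed instance. Lemmas 6 and 8 apply to it.

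We check the proof of Lemma 7. Step 1 is unchanged. Each extension of the record imposes conditions on individual elements, and these conditions are determined by the preceding record. So conditional independence persists. Excluding a held element reveals nothing about its symbol. Hence a pending symbol is still conditioned on $\{i,\dots,m\}$ or $\{i,\dots,m,*\}$, and (6) holds. No stray element is ever held, so the first part of Step 3 is not needed. The rest of the proof uses $\pi$ only through $2m\pi k/\kappa\le\xi k/2$, which remains true. Thus the output is poor with probability at least $1-\kappa/2$.

In the segment of a leaf $v$, count the marked elements whose symbols are all $*$. For large $C$, their expected number is at least $n\pi^L\zeta/(2m^L)\ge2(h+LM)$. Except with probability $\kappa/2$, every leaf has at least $h+LM$ of them. At most $LM$ are excluded along the path to $v$, so $|O_v|\ge h$. Some outcome therefore has a poor output and $\mathrm{OPT}\ge1-4\kappa$. The calculation in Theorem 2 finishes the proof. $\square$

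**Corollary 2.** *Fix $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$. Consider algorithms that, on instances with $n\ge k$, hold $O(k(n/k)^\gamma)$ elements and make polynomially many queries. The number of passes needed for expected ratio $1-1/\mathrm e-\epsilon$ on all such instances is*
$$\Theta\big(\min\{1/\epsilon,\ 1/\sqrt{\gamma\epsilon}\}\big)$$
*for randomized algorithms, and $\Theta(1/\epsilon)$ for deterministic ones. The constants in both pass bounds are absolute.*

**Proof.** For the randomized upper bound, use the $k$-pass greedy algorithm if $k\le1/\sqrt\epsilon$. Otherwise apply Theorem 1 with $L=\lceil1/\gamma\rceil$, and stop if a resource bound is exceeded. Stopping costs at most $2\mathrm e^{-k}\le4\epsilon$ in the expected ratio, so it suffices to rescale $\epsilon$.

For the lower bound against $p$ passes, take $L=\min\{p,\lceil1/\gamma\rceil-1\}$. Then $\gamma L<1$ and $L\ge\min\{p,1/(2\gamma)\}$. Theorem 2 applies with $n=k^2$ and $k$ large, and gives $\epsilon=\Omega(\min\{1/p,1/(\gamma p^2)\})$. The deterministic bounds follow in the same way from Theorems 1 and 3. $\square$

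## 6. Conclusions and Future Work

We removed the factor $\log B$ from the query bound of StrDRS2. We also reduced its $O(1/\epsilon)$ passes to $O(1/\sqrt\epsilon)$ whenever the memory exceeds $k$ by a fixed power of $n/k$. The dependence on the error and on the memory exponent is optimal up to constants, and the saving in passes requires randomness.

Our lower bounds count held elements, limit the number of queries, and take $k$ and $n/k$ large compared with the number of passes. It remains open whether they hold for general memory measured in bits, and whether $\sqrt{\log(n/k)/\epsilon}$ passes are necessary with $O(k)$ elements when $1/\epsilon$ exceeds $\log(n/k)$. Extensions to knapsack and polymatroid constraints, and an experimental evaluation, are also left for future work.
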